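\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{stheorem}{Theorem}
\newtheorem{slemma}{Lemma}
\renewcommand{\thestheorem}{S\arabic{stheorem}}
\renewcommand{\theslemma}{S\arabic{slemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KSD}{\mathrm{KSD}_{\Pi}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{A Short Proof of the Convergence Rate of Monte Carlo Stein Variational Gradient Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo Stein variational gradient descent (MC-SVGD) approximates a doubly intractable posterior with $n$ particles, estimating each score from $m$ simulated datasets. Lee, Kim, Kang, and Park bounded its kernel Stein discrepancy by $\mathcal{O}((\log\log n)^{-1/2})+\mathcal{O}(m^{-1/2})$ through a comparison with exact SVGD and its infinite-particle limit. We give a direct proof that uses neither process. We move the initial distribution by the same maps that move the particles and follow its Kullback--Leibler divergence. The proof consists of three elementary lemmas and one induction. It needs neither Talagrand's inequality nor a decay condition on the kernel, and for longer runs it improves the first term to $\mathcal{O}(1/\log n)$.
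\end{abstract}

\section{Introduction}

A posterior density $\pi(\theta)\propto p(\theta)h(\mathbf{x}|\theta)/Z(\theta)$ is called doubly intractable when the normalizing function $Z(\theta)$ of the likelihood cannot be computed, as happens for Potts models and exponential random graph models. Stein variational gradient descent (SVGD) \citep{liu2016} cannot be run on such a target, because the score $\nabla\log\pi$ involves $Z$. The MC-SVGD algorithm of \citet{lee2024} substitutes a simulation-based estimate of the score. Their main theorem bounds the kernel Stein discrepancy (KSD) of the best iterate by $\mathcal{O}((\log\log n)^{-1/2})+\mathcal{O}(m^{-1/2})$.

Their proof extends the analysis of exact SVGD by \citet{shi2023}. It rests on a Wasserstein stability lemma \citep{gorham2020}, moment growth estimates, a doubly exponential bound on the distance to infinite-particle SVGD, a KSD--Wasserstein inequality, a descent theorem under Talagrand's $T_1$ inequality \citep{salim2022}, and a rate for empirical measures \citep{lei2020}. A delicate choice of step sizes then balances the terms. For exact scores, \citet{banerjee2025} and \citet{liu2027} obtain the much faster rate $n^{-1/2}$ from the entropy of the joint law of all particles. Their discrete-time arguments differentiate the update as a map of $\R^{nd}$ and use step sizes that shrink with $n$. They do not cover MC-SVGD, whose score estimates are biased, depend on the history, and are discontinuous in the particles.

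In this manuscript, we prove the theorem of \citet{lee2024} from scratch. However the scores are estimated, an iteration applies one smooth map to every particle. We apply that map to the continuous initial distribution as well. The transported distribution has a finite Kullback--Leibler (KL) divergence from the target, and the decrease of this divergence limits the total size of the maps. That limit keeps the transported distribution close to the particles, which in turn keeps the divergence decreasing. Since both measures undergo the same maps, we never study how the SVGD update depends on its input measure.

Several ingredients are borrowed. The one-step KL inequality goes back to \citet{liu2017} and \citet{korba2020}, and appears for a general direction in \citet[Proposition~3.1]{salim2022}. The closest precedent for the transported distribution is \citet{das2023}, who follow a continuous law under maps built from particles. They modify the algorithm so that each direction is conditionally unbiased, whereas our induction applies to the unmodified algorithm. \citet{liu2027} already removed the $T_1$ assumption for infinite-particle SVGD by bounding the SVGD direction in terms of the KL divergence.

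Section~\ref{sec:2} fixes notation and describes the algorithm. Section~\ref{sec:3} states the result and outlines the proof. Section~\ref{sec:4} checks the Monte Carlo error for specific samplers, and Section~\ref{sec:5} discusses limitations. The complete proof is in the supplemental Section~\ref{app:a}.

\section{Background}
\label{sec:2}

\subsection{Notation}

We write $\Pi$ for the target on $\R^d$ and $s=\nabla\log\pi$ for its score. The set of probability measures with a finite first moment is $\cP_1$, the image of $\nu$ under a map $T$ is $T_\#\nu$, and $\KL(\nu)$ abbreviates $\KL(\nu\|\Pi)\ge0$. A fixed positive definite kernel $k$ has reproducing kernel Hilbert space $\cH$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\cH^d$, while $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

The Stein operator is $\cA g=s\cdot g+\dv g$. Under the assumptions below, each $\nu\in\cP_1$ determines an element $\phi_\nu\in\cH^d$ through
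\[
\langle\phi_\nu,g\rangle=\int\cA g\,d\nu\qquad(g\in\cH^d).
\]
The reproducing property identifies it as the SVGD direction,
\[
\phi_\nu=\int\big[s(\theta)k(\theta,\cdot)+\nabla_\theta k(\theta,\cdot)\big]\,\nu(d\theta).
\]
The Langevin KSD is
\[
\KSD(\mu,\nu)=\sup_{\|g\|\le1}\int\cA g\,d(\mu-\nu)=\|\phi_\mu-\phi_\nu\|.
\]

\subsection{Monte Carlo Stein Variational Gradient Descent}

At iteration $r$, the algorithm holds particles $\theta_1^{(r)},\dots,\theta_n^{(r)}$ with empirical distribution $\mu_r$, denoted $\mathcal{Q}_{n,m}^{(r)}$ by \citet{lee2024}. It forms an estimate $\widehat{s}_i^{(r)}$ of $s(\theta_i^{(r)})$ from $m$ simulated datasets, which are either freshly drawn or recycled by importance sampling. It then sets $\theta_i^{(r+1)}=T_r(\theta_i^{(r)})$, where
\[
T_r=\id+\epsilon_rg_r,\qquad
g_r=\frac1n\sum_{i=1}^n\Big[\widehat{s}_i^{(r)}k(\theta_i^{(r)},\cdot)+\nabla_\theta k(\theta_i^{(r)},\cdot)\Big].
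\]
Thus $\mu_{r+1}=(T_r)_\#\mu_r$. The estimates enter our analysis only through their average error
\[
\eta_r=\frac1n\sum_{i=1}^n\big|\widehat{s}_i^{(r)}-s(\theta_i^{(r)})\big|.
\]

\section{A Convergence Rate for Doubly Intractable Distributions}
\label{sec:3}

\subsection{Theoretical Justification for MC-SVGD}

We keep only the following parts of Assumptions 1 and 2 of \citet{lee2024}, reading their kernel derivatives as continuous in the usual way.

\begin{assumption}[Lipschitz score]
\label{as:1}
The target $\Pi\in\cP_1$ has a positive differentiable density whose score $s$ is $L$-Lipschitz, with $L>0$.
\end{assumption}

\begin{assumption}[Bounded kernel derivatives]
\label{as:2}
For each multi-index $\alpha$ of order at most two, $\partial_\theta^\alpha\partial_{\theta'}^\alpha k(\theta,\theta')$ exists and is continuous. On the diagonal $\theta'=\theta$, it is at most $\kappa_1^2$ if $\alpha$ has order zero or one, and at most $\kappa_2^2$ if $\alpha$ has order two.
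\end{assumption}

Assumption~\ref{as:1} gives the Taylor bound
\begin{equation}
\label{eq:taylor}
\log\pi(\theta+z)\ge\log\pi(\theta)+s(\theta)\cdot z-\tfrac L2|z|^2.
\end{equation}
Under Assumption~\ref{as:2}, every $f\in\cH$ is twice continuously differentiable, and $|\partial^\alpha f(\theta)|^2\le\|f\|_{\cH}^2\,\partial_\theta^\alpha\partial_{\theta'}^\alpha k(\theta,\theta')|_{\theta'=\theta}$ for $\alpha$ of order at most two \citep[Corollary~4.36]{steinwart2008}. This textbook fact is the only cited result that the proof uses. Put $\kappa=\max\{\sqrt d\,\kappa_1,\,d\kappa_2\}$. Summing over coordinates gives, for all $g\in\cH^d$ and $\theta\in\R^d$,
\begin{equation}
\label{eq:rkhs}
\max\big\{|g(\theta)|,\ |\nabla g(\theta)|,\ |\dv g(\theta)|,\ |\nabla\dv g(\theta)|\big\}\le\kappa\|g\|.
\end{equation}
Since $\|v\,k(\theta,\cdot)\|\le\kappa|v|$ for $v\in\R^d$, we also have
\begin{equation}
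\label{eq:error}
\|g_r-\phi_{\mu_r}\|\le\kappa\eta_r.
\end{equation}

The proof runs as follows. Lemma~\ref{lem:kl} bounds the change in KL divergence under a small map. Lemma~\ref{lem:map} shows that two nearby measures stay close when the same map acts on both, and Lemma~\ref{lem:init} shows that the particles start close to the distribution they were drawn from. Theorem~\ref{thm:energy} is the induction described in the introduction. Stopping it at a suitable time gives the main result.

\begin{theorem}[A convergence rate of MC-SVGD]
\label{thm:main}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. Draw $n\ge2$ initial particles independently from $Q\in\cP_1$, where $\KL(Q)<\infty$, and put
\[
M=\KL(Q)+2,\qquad\epsilon_*=\frac1{\kappa^2(32M+2L)},\qquad\beta=\frac1{8d+8}.
\]
Fix any step sizes $\epsilon_0,\dots,\epsilon_{t-1}\in[0,\epsilon_*]$ with sum $b>0$. The following hold for a constant $C$ that depends only on $d$, $L$, $\kappa$, $M$, and the first moment of $Q$.
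\begin{enumerate}
\item[(a)] With probability at least $1-Cn^{-\beta}$, whatever the score estimates are,
\begin{equation}
\label{eq:main}
\min_{0\le r<t}\KSD(\mu_r,\Pi)\le C\Big(\frac1{\sqrt b}+\frac1{\log n}+\rho\Big),
\end{equation}
where $\rho=\max_{r<t}\eta_r$.
\item[(b)] If $\E\eta_r^2\le\sigma^2/m$ for all $r<t$, and $0<\delta<1$, then \eqref{eq:main} holds with $\rho=\sigma/\sqrt{\delta m}$ with probability at least $1-Cn^{-\beta}-\delta$.
\end{enumerate}
\end{theorem}

\subsection{Relation to the Original Statement}
\label{sec:original}

Theorem 1 of \citet{lee2024} leaves three conventions to its proof.
\begin{enumerate}
\item The particles are drawn independently from $Q=\mathcal{Q}_\infty^{(0)}$, and $\KL(Q)$, which enters their bound as a constant, is finite.
\item The step sizes lie below a constant threshold, and their sum $b$ is of order $\log\log n$.
\item The score errors are $\mathcal{O}(m^{-1/2})$, which they attribute to the ergodicity of the sampler.
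\end{enumerate}
Under these conventions, with threshold $\epsilon_*$, Theorem~\ref{thm:main} gives their conclusion: once $Cn^{-\beta}\le\delta$,
\[
\min_{0\le r\le t}\KSD(\mu_r,\Pi)=\mathcal{O}\big((\log\log n)^{-1/2}\big)+\mathcal{O}(m^{-1/2})
\]
with probability at least $1-2\delta$. Part (a) applies if the third convention holds surely or with probability $1-\delta$, and part (b) applies if it holds in mean square. The threshold $\epsilon_*$ is a different constant from theirs, which involves the $T_1$ constant. It does not depend on $n$, $m$, or $\delta$.

Their Assumption 3 and the $T_1$ inequality are not needed. There is also no upper limit on $b$, and any $b\ge(\log n)^2$ yields the rate $\mathcal{O}(1/\log n)+\mathcal{O}(m^{-1/2})$. A remark after their theorem suggests taking $b\le1$, but we follow their proof, in which $b$ grows. The supplemental Section~\ref{app:b} shows that the statement fails if $b$ stays bounded or if $\KL(Q)=\infty$ is allowed.

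\section{Applications}
\label{sec:4}

Theorem~\ref{thm:main} leaves only the accuracy of the sampler to be checked. We record the standard calculations.

\subsection{Fresh Monte Carlo Samples}
\label{sec:fresh}

Let $\mathbf{y}_1,\dots,\mathbf{y}_m$ be simulated for the model $f(\cdot|\theta)=h(\cdot|\theta)/Z(\theta)$, and put $\xi_\ell=\nabla_\theta\log h(\mathbf{y}_\ell|\theta)-\nabla\log Z(\theta)$. The score error is $-m^{-1}\sum_\ell\xi_\ell$. Suppose that, conditionally on the past, $|\E[\xi_\ell\cdot\xi_{\ell+j}]|\le a_j$ for a fixed summable sequence $(a_j)_{j\ge0}$. Expanding the square and averaging over particles gives $\E\eta_r^2\le\sigma^2/m$ with $\sigma^2=2\sum_ja_j$.

This covers exact sampling with bounded variance. It also covers a polynomially ergodic chain $P$ with $\|P^j(\mathbf{y},\cdot)-f(\cdot|\theta)\|_{\mathrm{TV}}\le G(\mathbf{y})j^{-\gamma}$ and $\gamma>1$, provided $|\xi_\ell|\le D$ and $\E G(\mathbf{y}_\ell)\le G_0$. Indeed, $a_0=D^2$, and conditioning on $\mathbf{y}_\ell$ gives $a_j=2D^2G_0j^{-\gamma}$. If these constants are uniform in $\theta$, then the $\mathcal{O}(m^{-1/2})$ term is uniform in $n$ and $t$.

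\subsection{Recycled Samples in Potts and Exponential Random Graph Models}

These models have $h(\mathbf{y}|\theta)=\exp\{\theta\cdot S(\mathbf{y})\}$ on a finite sample space. Let $\widehat f$ be the empirical distribution of a batch simulated at $\psi$, where $\psi=\theta$ for a fresh batch. The algorithm estimates $\nabla\log Z(\theta)$ by
\[
\frac{\sum_{\mathbf{y}}\widehat f(\mathbf{y})\,e^{(\theta-\psi)\cdot S(\mathbf{y})}S(\mathbf{y})}{\sum_{\mathbf{y}}\widehat f(\mathbf{y})\,e^{(\theta-\psi)\cdot S(\mathbf{y})}}.
\]
This ratio is exact when $\widehat f=f(\cdot|\psi)$, and it is Lipschitz in $\widehat f$ uniformly over bounded $\theta-\psi$. Its norm is at most $\max|S|$. Hence, for a given initialization and schedule, the particles remain in a compact set that does not depend on $m$ or on the simulations.

At most $nt+1$ batches are drawn. If the ergodicity constants are locally uniform in $\psi$, the calculation of Section~\ref{sec:fresh}, applied to indicator functions, bounds the mean square error of each $\widehat f$ by $\mathcal{O}(1/m)$. Therefore $\max_{r<t}\eta_r=\mathcal{O}(m^{-1/2})$ in probability, although the particles depend on the stored batches, and part (a) applies. Here the constant in the sampler's error may depend on the initialization and the schedule.

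\section{Discussion}
\label{sec:5}

The proof treats MC-SVGD as inexact gradient descent on the KL divergence of a single transported distribution. The particle error and the Monte Carlo error are two parts of one gradient error. In particular, the Monte Carlo error is never multiplied by a stability factor that grows with the length of the run.

Like the original theorem, ours concerns the best iterate and a fixed kernel, so it does not cover the median bandwidth rule. The rate $1/\log n$ also remains far from the rate $n^{-1/2}$ known for exact scores. We do not know whether a polynomial rate in $n$ holds under arbitrary score errors.

\clearpage
\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Theoretical Results for MC-SVGD}
\label{app:a}

Assumptions~\ref{as:1} and~\ref{as:2} are in force throughout. Put $K=\kappa^2(1+L/2)$ and $B=2\kappa(1+L)$. We compare measures through the transport cost
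\[
W(\mu,\nu)=\inf\E\,c(X,Y),\qquad
c(\theta,\theta')=\big(1+|s(\theta)|+|s(\theta')|\big)\min\{1,|\theta-\theta'|\},
\]
where the infimum is over couplings of $X\sim\mu$ and $Y\sim\nu$.

The first lemma is the known one-step inequality credited in the introduction. Because the divergence is nonnegative, the same inequality bounds the SVGD direction.

\begin{slemma}[KL divergence under a small map]
\label{lem:kl}
Let $\nu\in\cP_1$ have $\KL(\nu)<\infty$. If $g\in\cH^d$ and $\kappa\|g\|\le1/2$, then
\begin{equation}
\label{eq:descent}
\KL\big((\id+g)_\#\nu\big)\le\KL(\nu)-\langle\phi_\nu,g\rangle+K\|g\|^2.
\end{equation}
Consequently, $\|\phi_\nu\|\le2\kappa\,\KL(\nu)+K/(2\kappa)$ and $\phi_\Pi=0$.
\end{slemma}

\begin{proof}
By \eqref{eq:rkhs}, the matrix $J=\nabla g(\theta)$ satisfies $|J|\le1/2$ everywhere, so $T=\id+g$ is a diffeomorphism of $\R^d$. Since $|\tr(J^j)|\le|J|^j$ for $j\ge2$, the power series of the logarithm gives $\log\det(I+J)\ge\tr J-|J|^2$. Let $q$ and $\widetilde q$ be the densities of $\nu$ and $T_\#\nu$. A change of variables, followed by \eqref{eq:taylor} and \eqref{eq:rkhs}, gives
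\begin{align*}
\log\frac{\widetilde q(T\theta)}{\pi(T\theta)}
&=\log\frac{q(\theta)}{\pi(\theta)}-\log\frac{\pi(T\theta)}{\pi(\theta)}-\log\det(I+J)\\
&\le\log\frac{q(\theta)}{\pi(\theta)}-\cA g(\theta)+K\|g\|^2.
\end{align*}
Integrating against $\nu$ proves \eqref{eq:descent}.

If $\phi_\nu\ne0$, take $g=a\phi_\nu/\|\phi_\nu\|$ with $0<a\le1/(2\kappa)$. The left side of \eqref{eq:descent} is nonnegative, so $\|\phi_\nu\|\le\KL(\nu)/a+Ka$. Choose $a=1/(2\kappa)$ for the first consequence, and let $a\to0$ with $\nu=\Pi$ for the second.
\end{proof}

In particular, $\KSD(\mu,\Pi)=\|\phi_\mu\|$. The next lemma compares two measures that are moved together.

\begin{slemma}[Two measures under one map]
\label{lem:map}
For $\mu,\nu\in\cP_1$, $g\in\cH^d$, and $T=\id+g$,
\[
\|\phi_\mu-\phi_\nu\|\le B\,W(\mu,\nu)
\qquad\text{and}\qquad
W(T_\#\mu,T_\#\nu)\le e^{B\|g\|}\,W(\mu,\nu).
\]
\end{slemma}

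\begin{proof}
By \eqref{eq:rkhs}, the difference $|\cA g(\theta)-\cA g(\theta')|$ is bounded both by
\[
\kappa\|g\|\big(2+|s(\theta)|+|s(\theta')|\big)
\quad\text{and by}\quad
\kappa\|g\|\big(L+|s(\theta')|+1\big)|\theta-\theta'|.
\]
It is therefore at most $B\|g\|\,c(\theta,\theta')$. Integrating over a coupling and maximizing over $\|g\|\le1$ gives the first inequality.

Now put $a=\kappa\|g\|$. Then $|T\theta-T\theta'|\le(1+a)|\theta-\theta'|$ and $|s(T\theta)|\le|s(\theta)|+La$. Hence
\[
c(T\theta,T\theta')\le(1+2La)(1+a)\,c(\theta,\theta')\le e^{B\|g\|}c(\theta,\theta'),
\]
which gives the second inequality.
\end{proof}

For the initial particles, any polynomial rate is enough. We combine the sub-Gaussianity of a Lipschitz score \citep[see][]{negrea2022} with a partition argument in the manner of \citet{dudley1969}, proving both steps.

\begin{slemma}[Initial approximation error]
\label{lem:init}
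In the setting of Theorem~\ref{thm:main}, $B\,W(\mu_0,Q)\le n^{-\beta}$ with probability at least $1-Cn^{-\beta}$.
\end{slemma}

\begin{proof}
Exponentiating \eqref{eq:taylor} and integrating over $\theta$ gives $\E_\Pi e^{z\cdot s}\le e^{L|z|^2/2}$. Averaging over $z\sim N(0,I/(2L))$ gives $\E_\Pi e^{|s|^2/(4L)}\le2^{d/2}$. By Jensen's inequality,
\[
\frac{\E_Q|s|^2}{4L}\le\KL(Q)+\log\E_\Pi e^{|s|^2/(4L)}\le\KL(Q)+d.
\]

Let $R=\lceil n^{1/(2d+2)}\rceil$. Cut $[-R,R)^d$ into cubes of side $1/R$ and count its complement as one more cell, making $N=(2R^2)^d+1$ cells. Given the particles, couple $X\sim\mu_0$ and $Y\sim Q$ by matching as much mass as possible within each cell $A$. They then lie in different cells with probability $\frac12\sum_A|\mu_0(A)-Q(A)|$, whose mean is at most $\sum_A\sqrt{Q(A)/n}\le\sqrt{N/n}$. Thus
\[
\E\min\{1,|X-Y|\}\le\frac{\sqrt d}R+\frac{\E|Y|}R+\sqrt{\frac Nn}=\mathcal{O}(n^{-4\beta}).
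\]
Unconditionally, both $X$ and $Y$ have law $Q$. The Cauchy--Schwarz inequality and the bound on $\E_Q|s|^2$ therefore give $\E\,c(X,Y)=\mathcal{O}(n^{-2\beta})$. Since $W(\mu_0,Q)\le\E[c(X,Y)\mid\mu_0]$, Markov's inequality completes the proof.
\end{proof}

The main step is deterministic. It holds for arbitrary initial particles and arbitrary score estimates.

\begin{stheorem}[Cumulative KSD of MC-SVGD]
\label{thm:energy}
Let $Q$, $M$, and $\epsilon_*$ be as in Theorem~\ref{thm:main}, and put $\Lambda=1+2B\sqrt M$. Suppose that $\epsilon_0,\dots,\epsilon_{u-1}\in[0,\epsilon_*]$ have sum $\tau>0$, and that
\begin{equation}
\label{eq:conditions}
B\,W(\mu_0,Q)\le e^{-\Lambda\sqrt\tau},\qquad\kappa^2\sum_{r<u}\epsilon_r\eta_r^2\le1.
\end{equation}
Then $\sum_{r<u}\epsilon_r\KSD(\mu_r,\Pi)^2\le9M$.
\end{stheorem}

\begin{proof}
Move $Q$ by the maps of the algorithm: let $\nu_0=Q$ and $\nu_{r+1}=(T_r)_\#\nu_r$. These measures lie in $\cP_1$ because each $g_r$ is bounded. We show by induction that, for $0\le r\le u$,
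\begin{equation}
\label{eq:induction}
\KL(\nu_r)+\frac14\sum_{j<r}\epsilon_j\|g_j\|^2\le\KL(Q)+\sum_{j<r}\epsilon_j\Big(\kappa^2\eta_j^2+\frac1\tau\Big).
\end{equation}
The right side never exceeds $M$, and the case $r=0$ is trivial. Assume \eqref{eq:induction} for some $r<u$.

First, $g_r$ is close to $\phi_{\nu_r}$. By \eqref{eq:induction} and the Cauchy--Schwarz inequality, $\sum_{j<r}\epsilon_j\|g_j\|\le2\sqrt{M\tau}$. Lemma~\ref{lem:map} and \eqref{eq:conditions} then give
\[
\|\phi_{\mu_r}-\phi_{\nu_r}\|\le e^{2B\sqrt{M\tau}}\,B\,W(\mu_0,Q)\le e^{-\sqrt\tau}\le\tau^{-1/2}.
\]
Together with \eqref{eq:error}, this shows that $\Delta=\|g_r-\phi_{\nu_r}\|$ satisfies
\begin{equation}
\label{eq:delta}
\tfrac12\Delta^2\le\kappa^2\eta_r^2+1/\tau.
\end{equation}

Second, the step is small enough for \eqref{eq:descent}. From \eqref{eq:conditions} and \eqref{eq:delta} we get $\epsilon_r\Delta^2\le4$. Since $\KL(\nu_r)\le M$, the bound on $\|\phi_{\nu_r}\|$ in Lemma~\ref{lem:kl} gives
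\[
\kappa\epsilon_r\|g_r\|\le\kappa\epsilon_r\|\phi_{\nu_r}\|+\kappa\epsilon_r\Delta
\le\epsilon_*\big(2\kappa^2M+K/2\big)+2\kappa\sqrt{\epsilon_*}\le\tfrac14+\tfrac14,
\]
where we used the definition of $\epsilon_*$ and $M\ge2$.

Third, we apply \eqref{eq:descent} to $\epsilon_rg_r$. As $K\epsilon_*\le1/4$ and $2\langle\phi_{\nu_r},g_r\rangle\ge\|g_r\|^2-\Delta^2$, we obtain
\[
\KL(\nu_{r+1})\le\KL(\nu_r)-\frac{\epsilon_r}4\|g_r\|^2+\frac{\epsilon_r}2\Delta^2.
\]
By \eqref{eq:delta}, this proves \eqref{eq:induction} for $r+1$.

Finally, \eqref{eq:error} and the case $r=u$ of \eqref{eq:induction} give
\[
\sum_{r<u}\epsilon_r\|\phi_{\mu_r}\|^2\le2\sum_{r<u}\epsilon_r\|g_r\|^2+2\kappa^2\sum_{r<u}\epsilon_r\eta_r^2\le8M+2\le9M.\qedhere
\]
\end{proof}

It remains to choose the part of the run to which Theorem~\ref{thm:energy} is applied.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\rho$ as in (a) or (b), define $\tau\in(0,b]$ by
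\[
\frac1{\sqrt\tau}=\max\Big\{\frac1{\sqrt b},\ \frac\Lambda{\beta\log n},\ \kappa\rho\Big\}.
\]
Let $u\le t$ be the first index with $\sum_{r<u}\epsilon_r\ge\tau$, and decrease $\epsilon_{u-1}$ until this sum equals $\tau$. This changes none of $\mu_r$, $g_r$, $\eta_r$ for $r<u$.

Since $\Lambda\sqrt\tau\le\beta\log n$, the first condition in \eqref{eq:conditions} holds on the event of Lemma~\ref{lem:init}. Since $\kappa^2\tau\rho^2\le1$, the second holds whenever $\sum_{r<u}\epsilon_r\eta_r^2\le\tau\rho^2$. In (a), this is always true. In (b), $\tau$ and the step sizes are deterministic and the sum has mean at most $\tau\sigma^2/m=\delta\tau\rho^2$, so it is true with probability at least $1-\delta$ by Markov's inequality. When both conditions hold, Theorem~\ref{thm:energy} gives
\[
\min_{0\le r<t}\KSD(\mu_r,\Pi)\le\sqrt{\frac{9M}\tau}
=3\sqrt M\,\max\Big\{\frac1{\sqrt b},\ \frac\Lambda{\beta\log n},\ \kappa\rho\Big\}.\qedhere
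\]
\end{proof}

\section{Necessity of the Conventions}
\label{app:b}

The two examples below support the reading in Section~\ref{sec:original} and play no part in the proof. Both use $d=1$, $\Pi=N(0,1)$, and exact scores, and both satisfy the hypotheses displayed in Theorem 1 of \citet{lee2024}.

\subsection{Sum of the Step Sizes}

Take $k\equiv1$ and $Q=N(1,1)$. The KSD is then the absolute value of the particle mean, and a step multiplies this mean by $1-\epsilon_r$. If every $\epsilon_r\le1/2$, each iterate has KSD at least $4^{-b}$ times the initial KSD, which tends to $1$ as $n\to\infty$. Convergence therefore requires $b\to\infty$.

\subsection{Initial KL Divergence}

Take the Gaussian kernel and prescribe any finite step size sums $b_n$. Suppose the particles start in $[0,1]$. By \eqref{eq:rkhs}, $\|g_r\|\le\kappa(1+\max_i|\theta_i^{(r)}|)$, and induction bounds this by $2\kappa e^{\kappa^2b_n}$. Hence the run expands distances by at most $D_n=\exp(2\kappa^2b_ne^{\kappa^2b_n})$.

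For this target and kernel, convergence of the KSD to zero implies weak convergence to $\Pi$ \citep[Theorem~5]{gorham2017}. As $\Pi$ has no atoms, for each $j\ge1$ there is $a_j\in(0,1]$ such that any empirical measure with mass at least $2^{-j-1}$ on an interval of length $a_j$ has KSD at least $a_j$. Choose $n_j\uparrow\infty$ so that $(\log\log n_j)^{-1/2}\le a_j/j$ and so that a $\mathrm{Binomial}(n_j,2^{-j})$ variable is at least $2^{-j-1}n_j$ with probability at least $1-1/j$. Put
\[
Q=\sum_{j\ge1}2^{-j}\,\mathrm{Uniform}\big[0,\,a_j/D_{n_j}\big].
\]
With $n_j$ particles, and with probability at least $1-1/j$, every iterate has KSD at least $j(\log\log n_j)^{-1/2}$. Yet $Q$ is compactly supported and absolutely continuous with respect to $\Pi$. Absolute continuity thus cannot replace $\KL(Q)<\infty$.

\end{document}
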